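# Polynomial-Time Attacks and Low-Degree Limits for Weakly Dependent Gaussian Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymized traces can be re-identified by statistical matching, and dependency between users shortens the traces that are needed. For Gaussian traces, Takbiri et al. bounded this length for groups of fixed size. We consider $n$ users with random means, each weakly dependent on about $s\ge n^{\Omega(1)}$ others. The correlation coefficients are independent, bounded and centered, with variance $\tau/s$, where $\tau\to0$. An unrestricted adversary needs $\min\{n^2,1/\tau\}$ observations per user. For every such association graph with $s\le\sqrt n$, we show that a polynomial-time adversary succeeds above $\min\{n^2,(n/\tau)^{2/3},s/\tau\}$ observations, and that all polynomial attacks of degree up to a small power of $n$ fail below this length. We obtain matching bounds of the same kind, up to $s=n$, for Erdős–Rényi graphs and for disjoint fully connected groups. For groups the threshold has five regimes. All thresholds hold up to factors $n^\varepsilon$.

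## I. Introduction

Connected devices report long series of measurements about the people who use them. A common safeguard is anonymization, in which each identity is replaced by a pseudonym that is changed periodically. An adversary with a statistical model of the users can still match traces to identities. Since frequent changes reduce utility, a designer needs to know how many observations $m$ can be reported under one pseudonym.

For $n$ independent Gaussian users with random means, the critical length is about $n^2$ [2]. Dependency lowers it [1], [3]. Takbiri, Soltani, Goeckel, Houmansadr and Pishro-Nik [1] considered groups of fixed size $s$. They showed that about $n^{2/s}$ observations suffice when the association graph is known. For fully connected groups, about $n^{4/(s(s+1))}$ suffice when the correlation coefficients are also known. Their attack estimates every correlation and compares all $s!$ orderings of a group, and they give no lower bound. This leaves open what a feasible attack can do when each user has many weak associations.

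Related questions arise in statistics. Han, Rigollet and Stepaniants [4] found minimax rates for aligning covariance matrices and left efficient estimation open. Statistical thresholds for matching Gaussian graphs with vertex features appear in [5], [6]. Wang, Wang and Wang [7] showed that attributes permit efficient alignment of Erdős–Rényi graphs at vanishing edge correlation, and our use of the means follows that idea. Low-degree polynomials are a standard model for the limits of efficient inference. They have been applied to detecting graph correlation [8], to estimation [9], and to feature matching and seriation under a hidden permutation [10]. A change of behavior at group size $\sqrt n$ is familiar from clustering with many communities [12], [13].

In this paper, each user has about $s\ge n^{\Omega(1)}$ neighbors. The correlations are random and centered, and their squares sum to about $\tau=o(1)$ per user. Define

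$$m_+=\min\Big\{n^2,\Big(\frac n\tau\Big)^{2/3},\frac s\tau\Big\},\qquad m_-=\min\Big\{m_+,\frac{\sqrt n}\tau\Big\},$$

$$m_g=\min\Big\{m_+,\max\Big\{\frac{\sqrt n}\tau,\Big(\frac s\tau\Big)^{2/3}\Big\}\Big\}.$$

Up to factors $n^\varepsilon$, we prove that on every such graph a polynomial-time attack succeeds above $m_+$ and low-degree attacks fail below $m_-$. These lengths coincide when $s\le\sqrt n$, whatever the shape of the graph. For larger $s$ the shape matters: the threshold is $m_+$ for Erdős–Rényi graphs and $m_g$ for disjoint groups. An unrestricted adversary needs only $\min\{n^2,1/\tau\}$ observations. The computational lower bounds concern the low-degree class defined below, and are not lower bounds against all polynomial-time algorithms.

Section II gives the model and definitions. Section III contains the lemmas and theorems. Section IV compares the thresholds, and Section V concludes.

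## II. Framework

User $u\in\{1,\dots,n\}$ produces data points $X_u(1),\dots,X_u(m)$, with $m\ge2$. An independent uniform permutation $\Pi$ assigns the pseudonyms, and the adversary observes $Y_{\Pi(u)}(t)=X_u(t)$. Write $P_{uv}=\mathbf 1\{\Pi(u)=v\}$.

### A. Models and Metrics

*Data Points Model:* Given $\mu$ and $R$, the vectors $X(t)$ are i.i.d. $\mathcal N(\mu,I+R)$. The means $\mu_u$ are i.i.d. on $[0,1]$, with a fixed density bounded above and away from zero. The symmetric matrix $R$ is independent of $\mu$ and vanishes except on the edges of the association graph $G$. On an edge, $R_{uu'}=r\xi_{uu'}$, where the $\xi_{uu'}$ are i.i.d. from a fixed bounded law with mean $0$ and variance $1$. We assume throughout that, for a fixed $a>0$,

$$n^a\le s\le n,\qquad \tau:=sr^2\to0 .$$

*Association Graph:* We consider three families.

- **(G1)** Any deterministic graph with all degrees in $[s/2,2s]$.
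- **(G2)** The Erdős–Rényi graph with edge probability $s/n$.
- **(G3)** A disjoint union of $n/s$ cliques of size $s$, called groups.

Family (G3) is contained in (G1). A graph from (G2) satisfies (G1) except with probability $e^{-cs}$. Here $c$ and $C$ denote positive constants that may change from line to line.

A symmetric matrix with independent centered entries bounded by $b$, whose variances sum to at most $\sigma^2$ in each row, has norm above $C\sigma+x$ with probability at most $ne^{-cx^2/b^2}$ [15, Cor. 3.12 and Rem. 3.13]. Hence, for a constant $C_1$,

$$\mathbb P(\|R\|>C_1\sqrt\tau)\le e^{-cs}. \tag{1}$$

Outside this event, $\tfrac12I\preceq I+R\preceq2I$ for large $n$. On it, the traces may be defined arbitrarily.

*Adversary Model:* The adversary knows the model parameters, $G$, $\mu$ and $R$, but not $\Pi$. Let $\bar Y_v$ be the sample mean of trace $v$, so that

$$\bar Y_{\Pi(u)}=\mu_u+\zeta_u/\sqrt m,\qquad \zeta\sim\mathcal N(0,I+R).$$

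An orthogonal transformation in time makes the data equivalent to $\bar Y$ and vectors $Z(1),\dots,Z(m-1)$. Given $(\Pi,R)$, these vectors are i.i.d. $\mathcal N(0,I+P^TRP)$ and independent of $(\mu,\zeta)$.

**Definition 1.** User $u$ has *no privacy* if some algorithm outputs $\Pi(u)$, and hence every $X_u(t)$, with probability tending to $1$.

**Definition 2.** A *degree-$D$ attack* on user $u$ is a family $f_1,\dots,f_n$ of polynomials of degree at most $D$ in the reported data points. Their coefficients may be arbitrary functions of $(G,\mu,R,\bar Y)$. User $u$ has *degree-$D$ privacy* if

$$\inf_f\ \mathbb E\sum_v(f_v-P_{uv})^2\ge1-o(1).$$

The choice $f=0$ has error exactly $1$. Note that the definition allows unlimited processing of the model and of the sample means.

## III. Impact of Dependency on Privacy Against Bounded Adversaries

### A. Polynomial-Time Attacks

The attacks treat all pseudonyms alike, so we analyze them with $\Pi$ equal to the identity. A bound holds *with high probability* if its constants can be chosen to make the failure probability smaller than any fixed power of $1/n$. We take union bounds over polynomially many such events without comment.

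We use the Hanson–Wright inequality [16]. If $x$ has independent centered coordinates of sub-Gaussian norm at most $b$, then

$$\mathbb P(|x^TAx-\mathbb Ex^TAx|>y)\le2\exp\Big(-c\min\Big\{\frac{y^2}{b^4\|A\|_F^2},\frac y{b^2\|A\|}\Big\}\Big).$$

In particular, let $S$ be the average of $Z(t)Z(t)^T$ over $m'\ge\log n$ times. For any fixed $A$, with high probability,

$$|\langle A,S-I-R\rangle|\le C\|A\|_F\sqrt{\log n/m'}. \tag{2}$$

The means act as a hash that the adversary can evaluate exactly on users and approximately on pseudonyms. Let $K=\min\{n,\lfloor\sqrt m/\log^3n\rfloor\}$. Form the $n\times K$ matrices with entries $e^{2\pi ij\mu_w}$ and $e^{2\pi ij\bar Y_w}$, where $1\le j\le K$. Subtract from each column its average, and call the results $\Psi$ and $\hat\Psi$. The *signature* of user $u$ is $A_u=\Psi^TR_u$, where $R_u$ is column $u$ of $R$.

**Lemma 1.** Let $m\ge n^\varepsilon$. The following hold with high probability.

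(a) For a fixed set $\mathcal S$ of rows, $\|\Psi_{\mathcal S}\|^2+\|\hat\Psi_{\mathcal S}\|^2\le C(|\mathcal S|+K)\log^2n$.

(b) If $x$ is independent of $(\mu,\zeta)$ given $R$, then
$$\|\hat\Psi^Tx\|\le C\sqrt{K\log n}\,\|x\|,\qquad\|(\hat\Psi-\Psi)^Tx\|\le\sqrt K\,\|x\|/\log n.$$

(c) For all $u\ne v$, $\|A_u-A_v\|^2\ge K\tau/4$.

*Proof.* (a) Divide $\mathbb R/\mathbb Z$ into $K$ equal arcs. By the Chernoff bound, each arc contains at most $C(|\mathcal S|/K+\log n)$ of the means indexed by $\mathcal S$. The same holds for the sample means, since $|\bar Y_w-\mu_w|\le1/K$.

Before centering, two rows whose arguments are at distance $d$ have inner product at most $\min\{K,1/(2d)\}$ in modulus. The Gram matrix therefore has absolute row sums at most $C(|\mathcal S|+K)\log^2n$. Taking all rows shows that the average row has squared norm at most $C\log^2n$. This proves (a). It also shows that each row of $\Psi$ has squared norm $(1+o(1))K$.

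(b) Centering the columns is the same as centering $x$. So assume $\sum_wx_w=0$ and use the uncentered matrices. Suppose $|H|\le b$ and $H(\mu,z)$ is $b$-Lipschitz in $z$. Given $\zeta$, Hoeffding's inequality puts $\sum_wx_wH(\mu_w,\zeta_w)$ within $Cb\|x\|\sqrt{\log n}$ of its conditional mean. That mean is a $b\|x\|$-Lipschitz function of $\zeta$. Its expectation is zero because the $\zeta_w$ are identically distributed, so Gaussian concentration gives the same bound for it.

For the first claim, apply this to $H=e^{2\pi ij(\mu+z/\sqrt m)}$ with $b=1$, for each $j$. For the second, subtract $e^{2\pi ij\mu}$ and clip $z$ at $\pm\log n$, so that $b=2\pi/\log^2n$. With high probability the clipping has no effect.

(c) Condition on $G$ and $\mu$. Coordinates $u$ and $v$ of $R_u-R_v$ contribute $O(r\sqrt K)=o(\sqrt{K\tau})$ to the norm. The other coordinates are independent and centered. They are supported on between $s/2-2$ and $4s$ users, where each has variance at least $r^2$. Their image under $\Psi^T$ therefore has expected squared norm at least $(\frac12-o(1))K\tau$.

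The associated Gram matrix has trace $O(sK)$. By (a), its squared Frobenius norm is $O(sK(s+K)\log^2n)$. Hanson–Wright bounds the deviation by $CK\tau\sqrt{1/K+1/s}\,\log^2n=o(K\tau)$. ∎

Next, the adversary estimates the signature of each trace.

**Lemma 2.** A polynomial-time adversary recovers $\Pi$ with high probability in each of the following cases.

(i) $m\ge n^\varepsilon s/\tau$.

(ii) $m\tau\ge n^\varepsilon$ and $m^{3/2}\tau\ge n^\varepsilon n_0$, and for each trace $v$ the adversary knows the pseudonyms of a set $\mathcal S_v$ of at most $n_0$ users. This set is determined by $G$ and contains all neighbors of $v$.

*Proof.* Let $S$ use all the $Z(t)$. By (2), every entry of $S-I-R$ has modulus at most $\lambda=C\sqrt{\log n/m}$. Obtain $\tilde S_v$ from column $v$ of $S-I$ as follows. In case (i), set to zero the entries of modulus at most $\lambda$. In case (ii), set to zero the entries outside $\mathcal S_v$.

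The adversary computes $B_v=\hat\Psi^T\tilde S_v$ and assigns trace $v$ to the user with the nearest signature. This is correct if $2|\langle d,B_v-A_v\rangle|<\|d\|^2$ for every $d=A_u-A_v$ with $u\neq v$. By Lemma 1(c), $\|d\|\ge\sqrt{K\tau}/2$. Also,

$$B_v-A_v=(\hat\Psi-\Psi)^TR_v+\hat\Psi^T(\tilde S_v-R_v).$$

The first term has norm $o(\sqrt{K\tau})$ by Lemma 1(b).

In case (i), $\tilde S_v$ is supported on the neighbors of $v$, so $\|\tilde S_v-R_v\|\le2\lambda\sqrt{2s}$. By Lemma 1(b), the second term has norm $O(\sqrt{Ks/m}\log n)=o(\sqrt{K\tau})$.

In case (ii), condition on $(G,\mu,R,\bar Y)$. By (2) and Lemma 1(a), the inner product of $d$ with the second term has modulus at most

$$C\|d\|\sqrt{(n_0+K)\log^3n/m}=o(\|d\|\sqrt{K\tau}).\qquad∎$$

Case (ii) is always available with $n_0=n$. In family (G3) the adversary can reach $n_0=s$ by finding the groups, even when no single correlation can be estimated. We use sums over paths, as in community detection [14].

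**Lemma 3.** In family (G3), suppose $s\ge n^{1/2+\varepsilon}$ and $m\ge n^{1/2+2\varepsilon}/\tau$. Then a polynomial-time adversary partitions the traces into their groups with high probability.

*Proof.* Let $L_0=\lceil1/\varepsilon\rceil$ and $L=2L_0+1$. Take $2L$ disjoint batches of $m'=\lfloor n^{1/2+\varepsilon}/\tau\rfloor\le r^{-2}$ vectors $Z(t)$, with sample covariances $S^{(1)},\dots,S^{(2L)}$. Let $W_i$ be the entrywise product $S^{(2i-1)}\circ S^{(2i)}$ with its diagonal set to zero. Put $Q=R\circ R$ and $N_i=W_i-Q$.

Off the diagonal, $N_1=S^{(1)}\circ(S^{(2)}-R)+R\circ(S^{(1)}-R)$, and the entries of $S^{(1)}$ and $R$ are $O(\sqrt{\log n/m'})$. Two applications of (2) give, for fixed $x$ and $y$,

$$|y^TN_ix|\le\delta\tau\|x\|\|y\|/\sqrt n,\qquad\delta=Cn^{-\varepsilon}\log n. \tag{3}$$

The $N_i$ are independent given $R$, so $x$ and $y$ may depend on $Q$ and on the other $N_j$.

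We have $\|Q\|\le C\tau$, and each column of $Q$ has norm at most $C\tau/\sqrt s$. Thus (3) gives

$$\|N_ix\|\le\delta\tau\|x\|,\qquad\|QN_ix\|\le C\delta\tau^2\|x\|/\sqrt s.$$

Apply to a coordinate vector a product of $j$ factors, each equal to $Q$ or to a distinct $N_i$. The result has norm $O(\tau^j)$. If $j\ge L_0$, it has norm $O(\tau^j/\sqrt s)$. Indeed, the first $Q$ applied supplies the factor $1/\sqrt s$, and if there is no $Q$ then $\delta^j\le1/\sqrt s$.

Now expand $(W_1\cdots W_L)_{vv'}$ into $2^L$ terms. If a term contains some $N_i$, then at least $L_0$ factors lie on one side of it. By (3), the term is $O(\delta\tau^L/\sqrt{ns})=o(\tau^L/s)$.

The remaining term is $(Q^L)_{vv'}$, which vanishes between groups. By Hoeffding's inequality, the row sums of $Q$ are at least $\tau/2$, and the within-group entries of $Q^2$ are at least $\tau^2/(2s)$. Hence $(Q^L)_{vv'}\ge(\tau/2)^L/s$ within a group. Thresholding at half this value recovers the groups. ∎

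### B. Limits of Low-Degree Attacks

Assume $m\le n^2$ and $2\le D\le s^{1/3}$. We treat two cases together.

- **Case I**, family (G1): $M_0=\max\{\sqrt m,n/s,\sqrt n\}$, $M=M_0\log^2n$ and $N=M$.
- **Case II**, family (G2): $M_0=\max\{\sqrt m,n/s\}$, $M=M_0\log^2n$ and $N=n$.

First we replace the sample means by more informative discrete classes, using Gaussian rounding as in [17]. Let $\eta=\max\{4C_1\sqrt\tau,1/\log n\}$, so that $\eta\to0$. When $\|R\|\le\eta/2$, write $\zeta$ as $g\sim\mathcal N(0,\eta I+R)$ plus independent $\mathcal N(0,(1-\eta)I)$ noise. Otherwise put $g=0$. Let $\bar g$ be $g$ with its coordinates clipped at $\pm3\sqrt{\eta\log n}$.

Let $h=\sqrt m/(M_0\log n)$, and let $\varphi$ be the $\mathcal N(0,(1-\eta)/2)$ density. Independently for each user, draw a *class* $c_u\in h\mathbb Z$ with probabilities proportional to $\varphi(c-\sqrt m\mu_u-\bar g_u)$. A pseudonym has the class of its user. Let $n_c$ be the size of class $c$.

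Let $\mathcal A$ be the event that every occupied class lies within $3\sqrt{\log n}$ of $[0,\sqrt m]$ and has size at most $N$. It depends only on the class sizes. On $\mathcal A$, at most $M$ classes are occupied.

**Lemma 4.** We have $\mathbb P(\mathcal A)\to1$. Moreover:

(a) The classes can be coupled with the data so that the following holds on an event of probability $1-o(1)$, which we reveal to the adversary. Given $G,\mu,R,\bar Y,g$ and the classes of all users and pseudonyms, $\Pi$ is uniform among the class-preserving bijections. The law of the $Z(t)$ given $(\Pi,R)$ is unchanged.

(b) Condition on $g$ and on class sizes satisfying $\mathcal A$. Then $U\le n/2$ specified users have classes $c_1,\dots,c_U$ with probability at most $\prod_i(n^{o(1)}n_{c_i}/n)$.

*Proof.* Since $h\le1/\log n$, Poisson summation shows that a Gaussian density of variance at least $1/5$ sums to $h^{-1}(1+O(n^{-10}))$ over any translate of $h\mathbb Z$. Given $g$, the classes are therefore independent, and each value has probability $O(h/\sqrt m)=O(1/(M_0\log n))$. Gaussian tails and the Chernoff bound give $\mathbb P(\mathcal A)\to1$.

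(a) With probability $1-o(1)$, we have $\|R\|\le\eta/4$ and $\bar g=g$. Add independent noise of density $\varphi$ to $c_u$. Complete the square and apply the same summation formula. Given $(\mu,g)$, the resulting density is everywhere $1+O(n^{-10})$ times that of $\sqrt m\,\bar Y_{\Pi(u)}$.

We may thus generate $\sqrt m\,\bar Y_{\Pi(u)}$ in this way when an independent coin of bias $1-n^{-9}$ succeeds, and from a residual density otherwise. All coins succeed with probability $1-o(1)$. In that case every class-preserving bijection has the same likelihood. The construction does not involve the $Z(t)$.

(b) Let $\omega(x)=\mathbb E\varphi(x-\sqrt m\mu_1)$. Within $4\sqrt{\log n}$ of $[0,\sqrt m]$, we have $\omega\ge n^{-C}$. Splitting the integral for $\omega'$ at distance $C'\sqrt{\log n}$ from $x$ then gives $|\omega'/\omega|=O(\sqrt{\log n})$ there.

Given $g$, user $u$ has class $c$ with probability $(1+o(1))h\,\omega(c-\bar g_u)$, and $|\bar g_u|=o(\sqrt{\log n})$. So exchanging the classes of two users changes the probability of an assignment in $\mathcal A$ by a factor $n^{o(1)}$. Given the classes of the first $i-1$ specified users, the next one is therefore at most $n^{o(1)}$ times as likely as any other remaining user to have class $c_i$. Averaging over the remaining users, of whom there are at least $n/2$, proves the claim. ∎

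Next we bound the dependence within a class-preserving permutation. Bounds of this type appear in [10], [11]. Regard $\Pi$ as a set of pairs $p=(u,v)$. Let $\rho(p_1,\dots,p_q)$ be the probability that the $p_i$ are distinct and all belong to $\Pi$. Define $F$ recursively by

$$\rho(p_1,\dots,p_q)=\sum_{\pi}\prod_{B\in\pi}F(p_B), \tag{4}$$

where $\pi$ ranges over the partitions of $\{1,\dots,q\}$.

**Lemma 5.** $F(p_1,\dots,p_q)$ vanishes unless all its users and pseudonyms lie in one class $c$. In that case,

$$|F|\le\frac{(2q)^{O(q)}}{n_c^q}\sum_{\mathcal T}\prod_{ij\in\mathcal T}\Big(\mathbf 1\{u_i=u_j\}+\mathbf 1\{v_i=v_j\}+\frac1{n_c}\Big),$$

where $\mathcal T$ ranges over the trees on $\{1,\dots,q\}$.

*Proof.* The first claim holds because $\rho$ factors over classes and vanishes on a pair with mismatched classes. Within one class, $\rho$ is at most $(e/n_c)^j$ on $j$ pairs, so inverting (4) gives $|F|\le(2q)^{O(q)}n_c^{-q}$. This proves the bound when $n_c\le2q^2$.

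For larger $n_c$, write

$$n_c^q\rho=\prod_j\Big(1-\sum_{i<j}\mathbf 1\{u_i=u_j\}\Big)\Big(1-\sum_{i<j}\mathbf 1\{v_i=v_j\}\Big)\Big(1-\sum_{i<j}\frac1{n_c}\Big)^{-1}.$$

Expand the product. Each $j$ chooses at most one *user link*, at most one *pseudonym link*, and a finite sequence of *weak links* of weight $1/n_c$, all to earlier indices. Weights multiply over connected components. By (4), $n_c^qF$ is the sum over connected systems of links.

There are at most $q^{2q}$ choices of user and pseudonym links. If they leave $w+1$ components, at least $w$ weak links are needed. The weak links then have total weight at most $\sum_{i\ge w}(q^2/n_c)^i\le2(q^2/n_c)^w$. Joining spanning trees of the components by $w$ weak links gives a term of the stated bound. ∎

We now expand the best low-degree attack in diagrams. Let $\psi=1$ in Case I, and $\psi(y)=\mathbb Ee^{yR_{12}}$ in Case II. Define $b_j$ by

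$$e^{yx}/\psi(y)=1+\sum_{j\ge1}b_j(x)y^j.$$

In Case I, $b_1(R_{uu'})$ is centered. In Case II, every $b_j(R_{uu'})$ with $u\ne u'$ is centered. Cauchy's estimate on $|y|=c/r$ gives

$$|b_j(R_{uu'})|\le(Cr)^j\cdot\begin{cases}\mathbf 1\{uu'\in G\}&\text{in Case I},\\ \mathbf 1\{uu'\in G\}+s/n&\text{in Case II}.\end{cases} \tag{5}$$

A *diagram* $\Delta$ of order $k$ has vertices $0,\dots,q-1$ and two parts. The first is a loopless multigraph whose edge multiplicities $k_{ij}$ sum to $k$, and in which only vertex $0$ may be isolated. The second is a partition of the vertices into blocks. The edges and blocks together must connect all vertices. For $k\le D/2$, there are $D^{O(k)}$ diagrams of order $k$.

Fix the target user $u_0$. For $\mathbf v=(v_0,\dots,v_{q-1})$, put

$$T_\Delta(\mathbf v)=\sum_{u_1,\dots,u_{q-1}}\chi\prod_{ij:\,k_{ij}>0}b_{k_{ij}}(R_{u_iu_j})\prod_{B}F\big((u_i,v_i)_{i\in B}\big).$$

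Here $\chi$ indicates that, within each component of the multigraph, the users are distinct and the pseudonyms are distinct.

**Lemma 6.** Under the conditioning of Lemma 4(a), every degree-$D$ attack on $u_0$ has error at least

$$1-\sum_{k\le D/2}(mD^C)^k\sum_{\Delta\text{ of order }k}\|T_\Delta\|_2^2.$$

*Proof.* We use the cumulant bound of Schramm and Wein [9, Thm. 2.2]. Suppose one observes a random vector $H$ plus standard Gaussian noise independent of $(H,x)$. Then every polynomial $f$ of degree at most $D$ satisfies

$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},\qquad\text{where}\quad\sum_\alpha\kappa_\alpha\frac{\vartheta^\alpha}{\alpha!}=\frac{\mathbb E[xe^{\langle\vartheta,H\rangle}]}{\mathbb E[e^{\langle\vartheta,H\rangle}]}$$

as formal power series.

The vectors $Z(t)/\sqrt{1-\eta}$ have this form, with $H(t)\sim\mathcal N(0,(\eta I+P^TRP)/(1-\eta))$ given $\Pi$. Take $x=P_{u_0v_0}$ and put $y_{vv'}=\sum_t\vartheta_v(t)\vartheta_{v'}(t)/(1-\eta)$. Integrate out $H$. Factors that do not depend on $\Pi$ cancel, so the ratio equals $\mathbb E[xW]/\mathbb EW$, where

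$$W=\prod_{\{(u,v),(u',v')\}\subset\Pi}\Big(1+\sum_{j\ge1}b_j(R_{uu'})y_{vv'}^j\Big).$$

Expand $\mathbb E[xW]$ over multigraphs. Give label $0$ to $(u_0,v_0)$, and label the other pairs that are used in all $(q-1)!$ ways. Each term carries a factor $\rho$, so inserting $\chi$ changes nothing. Substitute (4), and separate the vertices connected to $0$ through edges and blocks. All weights factor across this separation, and the other vertices sum to $\mathbb EW$. Hence the part of the ratio of degree $k$ in $y$ is

$$\sum_{\Delta\text{ of order }k}\frac1{(q-1)!}\sum_{v_1,\dots,v_{q-1}}T_\Delta(\mathbf v)\prod_{ij}y_{v_iv_j}^{k_{ij}}.$$

Let the coordinates of $\vartheta$ be independent standard complex Gaussians. Then $\sum_{|\alpha|=2k}\kappa_\alpha^2/\alpha!$ is the mean squared modulus of this expression. For one diagram, Wick's formula gives $(2k)!$ pairings. Each pairing leaves at most $k$ free time indices. Its sum over pseudonyms is at most $\sum_{v_1,\dots,v_{q-1}}T_\Delta(\mathbf v)^2$, by Cauchy–Schwarz. Finally, apply Cauchy–Schwarz over the diagrams and sum over $v_0$, using $\sum_{v_0}\mathbb Ex^2=1$. ∎

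The next lemma is the main estimate. In Case I it uses only the maximum degree of $G$. Write $\lesssim$ for an inequality up to a factor $(Dn^{o(1)})^{O(k+1)}$, uniformly in $k$, $\Delta$ and $u_0$.

**Lemma 7.** Let $\theta=Ms/n\ge1$, and suppose $\theta mr^2\le1$. For every diagram of order $k\le D/2$,

$$m^k\,\mathbb E\big[\|T_\Delta\|_2^2\mathbf 1_{\mathcal A}\big]\lesssim\frac Mn(\theta mr^2)^k+e^{-cs}.$$

*Proof.* Expanding the square gives two copies of $\Delta$. They have the same pseudonyms $v_i$, and users $u_i$ and $u_i'$ with $u_0'=u_0$. Call these $2q$ user positions *slots*. Fix their pattern of equalities, which has $D^{O(k+1)}$ possibilities. We may assume it is compatible with $\chi$.

Let $U$ be the number of distinct users. The edges of both copies form a *user graph* on them, with $\gamma$ components. Call an entry of $R$ *lonely* if it occurs in exactly one factor $b_j$ and that factor is one of those noted above to be centered. Let $\ell$ be the number of lonely entries.

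For fixed users, the summand is a product $\mathcal B$ of factors $b_j$ times a function of the classes. That function is $\mathbf 1_{\mathcal A}$ times the sum over $\mathbf v$ of the factors $\chi$ and $F$. Let $\Phi(g)$ be its expectation given $g$. The classes are independent of $R$ given $g$, so we must bound $\mathbb E[\mathcal B\,\Phi(g)]$.

*Step 1: lonely entries.* Let $\phi(R)=\mathbb E[\Phi(g)\mid R]$. Differentiating a Gaussian density in the covariance entry $R_{uu'}$ is the same as applying $\partial_u\partial_{u'}$. When $\|R\|\le\eta/2$, we can place these derivatives on an independent $\mathcal N(0,\eta I/4)$ component of $g$. Thus every derivative of $\phi$ of order $\ell$ is at most $(8\ell/\eta)^\ell\|\Phi\|_\infty$.

Resample the lonely entries independently. Their factors are centered, so replacing $\phi$ by its mixed difference in these entries leaves $\mathbb E[\mathcal B\phi(R)]$ unchanged. Resampling moves $R$ by $O(Dr)=o(\eta)$ in norm, so the derivative bound applies whenever $\|R\|\le\eta/4$. Since $1/\eta\le\log n$,

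$$|\mathbb E[\mathcal B\,\Phi(g)]|\lesssim r^\ell\,\|\Phi\|_\infty\,\mathbb E|\mathcal B|, \tag{6}$$

apart from the exceptional event in (1). After all summations and multiplication by $m^k$, that event contributes $n^{O(D)}e^{-cs}\le e^{-c's}$.

*Step 2: summing over users and classes.* Apply (5) along a spanning forest of the user graph. In Case I, each user has at most $2s$ choices given its parent. In Case II, each forest edge contributes $O(s/n)$ to the expectation. Since $u_0$ is fixed,

$$\sum_{\text{users}}\mathbb E|\mathcal B|\lesssim r^{2k}n^{U-1}(s/n)^{U-\gamma}. \tag{7}$$

To bound $\Phi$, apply Lemma 5 to each block of each copy. Fix the trees and the types of their links, again among $D^{O(k+1)}$ choices. Each copy is connected by its edges and links.

Merge two vertices if they share a block or if their slots share a user, and call the resulting sets *cells*. In a nonzero term, all users and pseudonyms of a cell have the same class. For a cell $J$, define:

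- $q_J$, its number of vertices;
- $U_J$, its number of distinct users;
- $V_J$, its number of free pseudonyms after imposing the pseudonym links of both copies;
- $w_J$, its number of weak links in both copies together.

By Lemma 4(b), the cell contributes at most

$$(n^{o(1)}/n)^{U_J}\sum_{c\text{ occupied}}n_c^{x_J},\qquad x_J=U_J+V_J-2q_J-w_J.$$

Let $z$ be the number of cells, and let $X=\sum_J\max\{x_J,0\}$. On $\mathcal A$, the product over cells is $\lesssim n^{-U}M^zN^X$. By (6) and (7), it remains to bound

$$\frac1n(mr^2)^k\,r^\ell\,(s/n)^{U-\gamma}M^zN^X. \tag{8}$$

*Step 3: connectivity.* We claim that

$$z-1+X\le U-\gamma. \tag{9}$$

Add edges to the user graph as follows. If $x_J\le0$, connect the users of $J$ with $U_J-1$ edges. If $x_J>0$, add one edge for each weak link and each pseudonym link of $J$, in either copy. The links of one copy form a forest, so that copy has at most $q_J-V_J\le q_J-1$ pseudonym links in $J$. The number of added edges is thus at most

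$$w_J+(q_J-V_J)+(q_J-1)=U_J-1-x_J.$$

User links already join equal users, so the users of each copy are now connected. The two copies share $u_0$. Hence $\gamma-1\le U-z-X$, which is (9).

*Step 4: users that occur once.* Call a slot *single* if no other slot has its user. The slots of vertex $0$ are not single. Let $\sigma_J$ be the number of single slots in $J$. Let $\lambda_J$ be the number of weak and pseudonym links in $J$, over both copies. We have $U_J-q_J\le\sigma_J/2$ and $(q_J-V_J)+w_J\ge\lambda_J/2$. Therefore

$$x_J\le(\sigma_J-\lambda_J)/2.$$

In each copy, choose a spanning tree of edges and links, rooted at $0$. If a single slot is joined to its parent by a link, that link lies in its cell and is not a user link. Different slots use different links. It follows that $2X$ is at most the number of single slots joined to their parents by edges.

Consider such an edge. The user of the single slot occurs nowhere else, and its neighbors have distinct users because of $\chi$. So the corresponding entry of $R$ occurs in just one factor. Different single slots give different entries.

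In Case II all these entries are lonely. In Case I they are lonely unless the edge has multiplicity at least two. The edges connect the $z$ cells, so $z-1\le k$, and each copy has at most $k-z+1$ vertex pairs of multiplicity at least two. Consequently,

$$\text{Case I: }\ z-1+X\le k+\ell/2,\qquad\text{Case II: }\ z-1\le k,\quad X\le\ell/2. \tag{10}$$

By (9), expression (8) is at most

$$\frac Mn(mr^2)^k\,r^\ell\,\theta^{z-1}(Ns/n)^X.$$

By (10), this is at most $(M/n)(\theta mr^2)^k$ times $(\theta r^2)^{\ell/2}$ in Case I, or times $(sr^2)^{\ell/2}$ in Case II. Both extra factors are at most $1$. ∎

### C. Thresholds

The lemmas now give the main result.

**Theorem 1.** Assume the model of Section II, with centered random correlations, $n^a\le s\le n$ and $\tau\to0$. For every $\varepsilon>0$ there is $c>0$ such that the following holds for every user.

| Association graph | No privacy, by a polynomial-time attack | Degree-$n^c$ privacy |
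|---|---|---|
| (G1) degrees in $[s/2,2s]$ | $m\ge n^\varepsilon m_+$ | $m\le n^{-\varepsilon}m_-$ |
| (G2) Erdős–Rényi | $m\ge n^\varepsilon m_+$ | $m\le n^{-\varepsilon}m_+$ |
| (G3) groups of size $s$ | $m\ge n^\varepsilon m_g$ | $m\le n^{-\varepsilon}m_g$ |

In particular, if $s\le\sqrt n$, the two bounds match for every graph in (G1).

*Proof.* We begin with the attacks. If $m\ge n^{2+\varepsilon}$, choose the trace whose sample mean is nearest to $\mu_u$. With probability $1-o(1)$, no other mean lies within $n^{-1-\varepsilon/4}$ of $\mu_u$, while every sample mean has error at most $\log n/\sqrt m$. The choice is then correct.

If $m_+=s/\tau$, use Lemma 2(i). If $m_+=(n/\tau)^{2/3}$, then $\tau\ge n^{-2}$, and so $m\tau\ge n^\varepsilon(n^2\tau)^{1/3}\ge n^\varepsilon$. Lemma 2(ii) applies with $n_0=n$.

For (G3), it remains to treat $m\ge n^\varepsilon\max\{\sqrt n/\tau,(s/\tau)^{2/3}\}$. If $s\le n^{(1+\varepsilon)/2}$, use Lemma 2(i) with $\varepsilon/2$. Otherwise Lemma 3, with $\varepsilon/2$, recovers the groups exactly, and Lemma 2(ii) applies with $n_0=s$.

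We turn to the lower bounds. In Case I,

$$\theta mr^2=\log^2n\cdot\max\Big\{\frac{m^{3/2}\tau}n,\frac{m\tau}s,\frac{m\tau}{\sqrt n}\Big\}.$$

In Case II the last term is absent. The hypotheses for (G1) and (G2) therefore give $\theta mr^2\le n^{-\varepsilon}\log^2n$. They also give $M/n\le n^{-c'}$ for a constant $c'>0$. By Lemmas 4, 6 and 7, every degree-$D$ attack has error at least

$$1-o(1)-n^{-c'}\sum_{k\le D/2}(Dn^{o(1)})^{C(k+1)}n^{-\varepsilon k}.$$

This is $1-o(1)$ for $D=n^c$ with $c$ small enough.

For (G3), if $\sqrt n/\tau\ge(s/\tau)^{2/3}$, then $m_g=m_-$ and the bound for (G1) applies. Otherwise $\tau>n^{3/2}/s^2$, which gives $(s/\tau)^{2/3}<s^2/n$. Reveal the identities, parameters and data of all groups except the target's. What remains is an independent instance of (G2) with $s$ users and edge probability $1$. Its value of $m_+$ is

$$\min\{s^2,(s/\tau)^{2/3},s/\tau\}=(s/\tau)^{2/3}\ge m_g.$$

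The bound for (G2) gives degree-$s^c$ privacy, and $s^c\ge n^{ac}$. ∎

Lastly, we consider adversaries with unlimited computation, including one who knows the graph but not the coefficients.

**Theorem 2.** Assume the model of Section II. Fix $\varepsilon>0$, and let $m_0=\min\{n^2,1/\tau\}$.

(a) If $m\ge n^\varepsilon m_0$, every user has no privacy.

(b) If $m\le n^{-\varepsilon}m_0$, every estimate of $\Pi(u)$ is correct with probability $o(1)$.

(c) In family (G3), suppose the adversary knows $G$ and $\mu$ but not $R$. Then the conclusion of (b) holds whenever $m\le n^{-\varepsilon}s^2$.

*Proof.* (a) The case $m_0=n^2$ was treated above. Otherwise, maximize $\langle R^\pi,S\rangle$ over all relabelings $R^\pi$ of $R$. Take $\Pi$ to be the identity, and let $\pi$ move $j$ users.

At least $js/4$ edges meet these users, and $\pi$ fixes at most $j/2$ of those edges. We can therefore select $cjs$ disjoint pairs $(e,\pi(e))$ with $e\in G$. The variables $(R_e-R_{\pi(e)})^2$ are independent, are $O(r^2)$, and have mean at least $r^2$. Thus $\|R-R^\pi\|_F^2\ge cj\tau$, except with probability $e^{-cjs}$.

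Given $R$, the variable $\langle R-R^\pi,S\rangle$ has mean $\|R-R^\pi\|_F^2/2$. By Hanson–Wright and (1), it is nonpositive with probability at most $2e^{-cmj\tau}$. At most $n^j$ permutations move $j$ users, so a union bound finishes the proof.

(b) Take the $L=\lceil\log n\rceil$ users whose means are closest to $\mu_u$, including $u$. With probability $1-o(1)$, these means lie within $\log^2n/n$ of $\mu_u$. Reveal $\Pi$ on all other users. The relative entropy between the data under any two remaining arrangements is at most

$$CmL(\tau+\log^4n/n^2)=o(1).$$

By Pinsker's inequality, any estimate succeeds with probability at most $1/L+o(1)$.

(c) Repeat this argument within the group of $u$, where the $L$ closest means lie within $\log^2n/s$. By exchangeability, $P^TRP$ is independent of the remaining arrangement, so we may reveal it. Only the means then distinguish the arrangements, and the relative entropy is at most $CmL\log^4n/s^2=o(1)$. ∎

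## IV. Discussion

To compare with [1], let $s=n^\alpha$ and $\tau=n^{-o(1)}$. The table lists the exponent of $n$ in the critical trace length. "Bounded" refers to the two sides of Theorem 1: a polynomial-time attack above the threshold, and failure of low-degree attacks below it.

| Setting | Exponent |
|---|---|
| Independent users [2] | $2$ |
| Groups, coefficients unknown, unrestricted adversary | at least $2\alpha$ |
| Any graph in (G1) with $\alpha\le1/2$, bounded adversary | $\alpha$ |
| Erdős–Rényi graph, bounded adversary | $\min\{\alpha,2/3\}$ |
| Groups, bounded adversary | $\min\{\alpha,\max\{1/2,2\alpha/3\}\}$ |
| Any graph in (G1), unrestricted adversary | $0$ |

Knowledge of the coefficients remains valuable, as in [1]. The effect of group size is different, however. The bounds of [1] decrease with $s$. Here, spreading a given total dependency $\tau$ over more neighbors can only raise the threshold for a bounded adversary.

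Each of the five regimes of $m_g$ corresponds to a different limiting step:

1. Using the means alone costs $n^2$.
2. Pooling correlations over all traces through the means costs $(n/\tau)^{2/3}$.
3. Estimating individual correlations costs $s/\tau$.
4. Finding the groups costs $\sqrt n/\tau$.
5. Pooling correlations within a recovered group costs $(s/\tau)^{2/3}$.

The ratio $m_-/m_0$ is at least a power of $n$ whenever $\tau\ge n^{-2+\varepsilon}$, that is, whenever dependency lowers the statistical exponent. For $s\le\sqrt n$ and $\tau\ge s^3/n^2$, the ratio equals $s$.

The results have limits. Failure of low-degree polynomials is evidence of computational hardness, but it has exceptions in other problems [18]. Correlations with a common positive bias are outside the model. For $s>\sqrt n$, we determine the threshold for (G2) and (G3), and for other graphs we only place it between $m_-$ and $m_+$.

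## V. Conclusion

We studied anonymized Gaussian traces in which each user has polynomially many weak, centered, random correlations. We found polynomial-time attacks and low-degree lower bounds that match up to factors $n^\varepsilon$. They cover all nearly regular association graphs with $s\le\sqrt n$, as well as Erdős–Rényi graphs and disjoint groups up to $s=n$. Whenever dependency lowers the statistical exponent, low-degree attacks need polynomially longer traces than an unrestricted adversary does.
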